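# A Short Proof for Differentially Private Approximate Near Neighbor Counting in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Indyk, Mahabadi and Narayanan showed that one can privately count the data points in a Euclidean ball, with a boundary that is fuzzy by a factor $c$, up to a factor $1\pm o(1)$ and an additive error $n^{\rho+o(1)}$, where $\rho=4c^2/(c^2+1)^2$. Their proof and its later simplification embed the data into a sphere and then estimate the tails of correlated Gaussians. We prove the full theorem, including its running times, with neither step. We draw random weight functions $w_1,w_2,\dots$ on $\mathbb R^d$, each the exponential of a sum of random cosines. A point $p$ is hashed to the first index $i$ with $w_i(p)\ge i$, and a query $q$ reads every index with $Mw_i(q)\ge i$, for a suitable $M$. All of the geometric analysis follows from one moment formula, proved by a second-order Taylor expansion.

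## 1 Introduction

Differential privacy [DMNS06] requires that the output distribution of an algorithm change little when one record is added to its input. A basic task under this constraint is to summarize a set $X\subset\mathbb R^d$ of at most $n$ points so that one can later estimate how many lie in the Euclidean ball $B_2(q,r)$ around a query $q$.

For balls with a sharp boundary, discrepancy arguments force an error polynomial in $n$ [MN12]. Huang and Yi [HY21] therefore let the algorithm either count or ignore the points at distance between $r$ and $cr$ from $q$. Their error is polylogarithmic in fixed dimension but exponential in $d$. Andoni, Indyk, Mahabadi and Narayanan [AIMN23] obtained an error that is independent of $d$ and is a small power of $n$ when $c$ is large.

**Our contribution.** We give a short, self-contained proof of the main theorem of [AIMN23]. We write $\log x$ for $\max(1,\ln x)$, so that the statement also makes sense for very small $m$.

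**Theorem 1.1** ([AIMN23, Theorem 1.1]). *Let $c\ge1$ be a constant and $\rho=\frac{4c^2}{(c^2+1)^2}$. Given $r>0$, $\epsilon,\delta\in(0,1)$ and integers $n\ge2$ and $d,m\ge1$, there is an algorithm that turns any multiset $X\subset\mathbb R^d$ of at most $n$ points into a data structure with the following guarantees.*

1. **(Privacy)** *The data structure, together with all of its answers, is $(\epsilon,\delta)$-differentially private.*

2. **(Accuracy)** *For any $m$ queries fixed in advance, with probability at least $1-1/(mn^2)$ all the answers satisfy*
$$(1-o(1))\,|X\cap B_2(q,r)|-\Delta\;\le\;\mathrm{ans}(q)\;\le\;|X\cap B_2(q,cr)|+\Delta,$$
*where*
$$\Delta=n^{\rho+o(1)}\cdot\frac{\log m\cdot\log(\log m/\delta)}{\epsilon}.$$

3. **(Runtime)** *Building the structure takes time $O(n^{1+o(1)}d\log m)$. A query takes expected time $O(n^{\rho+o(1)}d\log m)$.*

*The $o(1)$ terms depend only on $n$ and $c$.*

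The proof in [AIMN23] has four analytic ingredients:

- a randomized embedding of $\mathbb R^d$ into a sphere, with three concentration bounds adapted from [BRS11];
- upper and lower bounds on the Gaussian tail;
- an integral estimate for the tail of one Gaussian, conditioned on a correlated one being large;
- small-angle expansions on the sphere.

Here all four are replaced by Proposition 3.1, whose proof is a variance computation. Beyond elementary probability, we quote only Hoeffding's inequality and the basic composition and post-processing rules of differential privacy.

We chose the parameters for ease of checking. As a result, the $o(1)$ in our exponents is $O((\log n)^{-1/20})$, which decays more slowly than in [AIMN23]. We do not revisit the separate $\ell_\infty$ lower bound of that paper.

**Overview of the techniques.** We keep the outer structure of [HY21, AIMN23]. Every point is placed in one bucket, the bucket sizes are released with noise, and a query adds up some of them. The query should read few buckets, find almost every near point, and find very few far points.

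We construct a bounded random function $w:\mathbb R^d\to(0,\infty)$, with a large parameter $\mu$, such that for points at a bounded distance $s$,
$$\mathbb E\big[w(p)^{1-t}w(q)^t\big]=\Theta(\mu)\cdot e^{-t(1-t)\mu s^2}\qquad(-1\le t\le1).$$
Given independent copies $w_1,w_2,\dots$, a point $p$ takes the first $i$ with $w_i(p)\ge i$. A query $q$ reads every $i$ with $Mw_i(q)\ge i$, where $M$ is slightly larger than $e^\mu$.

Since the thresholds are $1,2,3,\dots$, a union bound over $i$ is a sum of tail probabilities, and hence at most an expectation. No individual tail probability has to be estimated. The three requirements become three values of $t$:

- $t=1$ counts the indices read;
- a small negative $t$ bounds the chance of missing a near point;
- $t=(c^2-1)/(2c^2)$ bounds the chance of finding a far point.

Concatenating independent hashes of this kind gives the buckets.

### 1.1 Related work

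The data structure of [AIMN23] adapts the spherical filters of [ALRW17]. The closest later work, and the simplest earlier proof that we know of, is by Aumüller, Boninsegna and Silvestri [ABS25]. They use a simpler filter structure and analyze it through concomitant order statistics and extreme value theory. Their argument still concerns Gaussian filters on the sphere and reaches $\mathbb R^d$ by an embedding. They also obtain a trade-off between accuracy and resources, which we do not pursue. Becchetti et al. [BCG+26] give a streamlined tail analysis of symmetric Gaussian filters on the sphere, for non-private search.

Several of our ingredients are borrowed. The cosines are the random Fourier features of Rahimi and Recht [RR07]. Such features also underlie the embeddings in [BRS11, Chr17]. We draw new features for each weight function, so we never need a sample of them to preserve distances.

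Sending a point to the first filter that accepts it is familiar from [AI06, AIMN23]. Letting one party take its first accepted sample, while the other lists all samples accepted under an inflated density, is the sampling idea of Braverman and Rao [BR11]. Our thresholds $1,2,3,\dots$ play the role of the arrival times in the Poisson functional representation [LE18, LA21]. Bounding an error probability through $\min(a,b)\le a^{1-t}b^t$ goes back to Chernoff [Che52]. Reading a Cartesian product of short lists is the tensoring method of [BDGL16, Chr17], also used in [ABS25].

What we add is the choice of weight function and the observation that, with these tools, its mixed moments give the whole theorem.

## 2 Preliminaries

**Range Counting:** After rescaling we may take $r=1$. Points are counted with multiplicity, and the size bound $n$ is public. Running times are in the real RAM model. Arithmetic, elementary functions, and drawing a uniform or Gaussian number each take unit time.

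**Differential Privacy (DP):** Two datasets are *adjacent* if one is the other with a single point added.

**Definition 2.1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(X)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in S]+\delta$ for all adjacent $X,X'$ and all measurable $S$.*

Any function of an $(\epsilon,\delta)$-DP output is $(\epsilon,\delta)$-DP. The joint output of $R$ independent $(\epsilon/R,\delta/R)$-DP algorithms is $(\epsilon,\delta)$-DP [DR14, Proposition 2.1 and Theorem 3.16].

Like [AIMN23], we use truncated Laplace noise [GDGK20]. We shift it downwards so that empty buckets stay empty.

**Lemma 2.2** (Private histogram). *Fix $\epsilon',\delta'\in(0,1)$ and a map $H$ from $\mathbb R^d$ to a finite set. Let $N_v$ be the number of $p\in X$ with $H(p)=v$. Put $\tau=1+\ln(1/\delta')/\epsilon'$, draw independent $Z_v$ with density proportional to $e^{-\epsilon'|z|}$ on $[-\tau,\tau]$, and set*
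$$\tilde N_v=\max(0,\;N_v+Z_v-\tau).$$
*Then $N_v-2\tau\le\tilde N_v\le N_v$ for all $v$, and the vector $(\tilde N_v)_v$ is $(\epsilon',\delta')$-DP.*

*Proof.* The inequalities follow from $|Z_v|\le\tau$ and $N_v\ge0$. Adding a point raises a single $N_v$ by one, so for privacy it suffices to compare $Z_v$ with $Z_v+1$. On $[1-\tau,\tau]$ their densities are within a factor $e^{\epsilon'}$ of each other. Each falls outside that interval with probability
$$\mathbb P[Z_v>\tau-1]=e^{-\epsilon'(\tau-1)}\,\mathbb P[0<Z_v\le1]\le\delta'.\qquad\square$$

## 3 Upper Bound

We now prove Theorem 1.1. The construction depends on a positive integer $\mu$ and an odd number of repetitions $R$, both chosen in Section 3.4. Until then, $o(1)$ refers to $\mu\to\infty$ with $c$ fixed.

### 3.1 Setup

Let
$$K=\mu^4,\qquad T=\lceil e^{2\mu^3}\rceil,\qquad\gamma=\mu^{-1/4},\qquad M=e^{(1+2\gamma)\mu}.$$

Define $\xi(x)=\sqrt2\cos(\langle g,x\rangle+\theta)$, where $g\sim\mathcal N(0,\frac2\mu I_d)$ and $\theta$ is independent and uniform in $[0,2\pi)$. Using $2\cos\alpha\cos\beta=\cos(\alpha-\beta)+\cos(\alpha+\beta)$ and averaging over $\theta$ gives
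$$\mathbb E[\xi(p)\xi(q)]=\mathbb E\cos\langle g,p-q\rangle=e^{-\|p-q\|_2^2/\mu}.\tag{1}$$
In particular, $\mathbb E\,\xi(p)^2=1$.

A *weight function* is built from independent copies $\xi_1,\dots,\xi_K$ of $\xi$:
$$w(x)=\mu e^{-\mu^2/2}\cdot\exp\Big(\frac{\xi_1(x)+\dots+\xi_K(x)}{\mu}\Big).$$
Since $\mu e^{-\mu^2/2}\le1$ and $|\xi_j|\le\sqrt2$, we always have $0<w(x)\le T$.

**Proposition 3.1.** *Let $\|p-q\|_2=s$ and $D(s)=\mu^2(1-e^{-s^2/\mu})$. For every $t\in[-1,1]$,*
$$\mathbb E\big[w(p)^{1-t}w(q)^t\big]=\Theta(\mu)\cdot e^{-t(1-t)D(s)},$$
*where the implied constants are absolute. In particular, $\mathbb E\,w(x)=\Theta(\mu)$ for every $x$.*

*Proof.* Let $Y=(1-t)\xi(p)+t\xi(q)$. By (1),
$$\mathbb EY^2=(1-t)^2+t^2+2t(1-t)e^{-s^2/\mu}=1-2t(1-t)D(s)/\mu^2.$$
We have $|Y|\le3\sqrt2$. Also $Y$ is symmetric, because adding $\pi$ to $\theta$ negates it. Therefore
$$\mathbb Ee^{Y/\mu}=\mathbb E\cosh(Y/\mu)=1+\frac{\mathbb EY^2}{2\mu^2}+O(\mu^{-4})=\exp\Big(\frac{\mathbb EY^2}{2\mu^2}\pm O(\mu^{-4})\Big).$$
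By independence, the expectation in the statement equals $\mu e^{-\mu^2/2}(\mathbb Ee^{Y/\mu})^K$. Since $K=\mu^4$, this is $\mu\exp(-t(1-t)D(s)\pm O(1))$. $\square$

The function $D$ is increasing, and $y-y^2/2\le1-e^{-y}\le y$ for $y\ge0$. Hence
$$D(s)\le\mu\quad\text{if }s\le1,\qquad\qquad D(s)\ge c^2\mu-c^4/2\quad\text{if }s\ge c.\tag{2}$$

### 3.2 Algorithm for data in Euclidean space

A *block* consists of $T$ independent weight functions $w_1,\dots,w_T$. It assigns a hash value to each point and a list to each query:
$$h(p)=\min\{i\in[T]:w_i(p)\ge i\},\qquad L(q)=\{i\in[T]:Mw_i(q)\ge i\}.$$
Here $[T]=\{1,\dots,T\}$. If the first set is empty we put $h(p)=\bot$, a symbol that lies in no list.

**Data Structure:** Make $R$ independent copies of the following.

1. Draw $K$ independent blocks $(h_1,L_1),\dots,(h_K,L_K)$.
2. Put each $p\in X$ in the bucket $H(p)=(h_1(p),\dots,h_K(p))$.
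3. Compute the counts $\tilde N_v$ of Lemma 2.2 with $(\epsilon',\delta')=(\epsilon/R,\delta/R)$. Empty buckets always have $\tilde N_v=0$ and are skipped.
4. Keep only the weight functions and a table of the pairs $(v,\tilde N_v)$ with $\tilde N_v>0$, sorted by $v$.

**Answering a query:** Each copy computes
$$A(q)=\sum_{v\in V(q)}\tilde N_v,\qquad\text{where }V(q)=L_1(q)\times\dots\times L_K(q).$$
The answer $\mathrm{ans}(q)$ is the median of these $R$ values.

### 3.3 Analysis

**Privacy:** The data enter only through the histograms.

**Lemma 3.2** (Privacy). *The data structure, together with any number of answers, is $(\epsilon,\delta)$-DP.*

*Proof.* Fix all the weight functions. Each table is a function of its vector $(\tilde N_v)_v$, so it is $(\epsilon/R,\delta/R)$-DP by Lemma 2.2. The $R$ tables are then jointly $(\epsilon,\delta)$-DP. The weight functions are drawn independently of $X$, so we may average the inequality of Definition 2.1 over them. The answers are computed from the data structure alone. $\square$

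**Accuracy:** The next lemma gives the three properties promised in the overview.

**Lemma 3.3** (Accuracy). *In one copy of the data structure, the following hold for all $p,q\in\mathbb R^d$.*

1. $\mathbb E|V(q)|\le e^{(1+o(1))\mu^5}$.
2. *If $\|p-q\|_2\le1$, then $\mathbb P[H(p)\notin V(q)]=O(\mu^5e^{-\sqrt\mu})=o(1)$.*
3. *If $\|p-q\|_2\ge c$, then $\mathbb P[H(p)\in V(q)]\le e^{(1-1/\rho+o(1))\mu^5}$.*

*Proof.* In each part we first consider a single block. Let $a=w(p)$ and $b=Mw(q)$, so that every pair $(w_i(p),Mw_i(q))$ is distributed as $(a,b)$. We repeatedly use the fact that any random variable $U\ge0$ satisfies
$$\sum_{i\ge1}\mathbb P[U\ge i]=\mathbb E\lfloor U\rfloor\le\mathbb EU.$$

*Part 1.* We have
$$\mathbb E|L(q)|=\sum_{i\le T}\mathbb P[b\ge i]\le\mathbb Eb=O(\mu M)=e^{(1+o(1))\mu}.$$
Multiply over the $K=\mu^4$ independent blocks.

*Part 2.* The $w_i$ are independent and $a\le T$, so
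$$\mathbb P[h(p)=\bot]=\prod_{i\le T}\big(1-\mathbb P[a\ge i]\big)\le e^{-\mathbb E\lfloor a\rfloor}\le e^{1-\mathbb Ea}=e^{1-\Omega(\mu)}.$$
If instead $h(p)$ is an index $i\notin L(q)$, then $Mw_i(q)<i\le w_i(p)$. The probability that such an index exists is at most
$$\sum_{i\ge1}\mathbb P[b<i\le a]\le\mathbb E\big[a\,\mathbf 1_{b<a}\big]\le\mathbb E\big[a^{1+\gamma}b^{-\gamma}\big].$$
By Proposition 3.1 with $t=-\gamma$, and by (2), the right side is at most
$$O(\mu)\,M^{-\gamma}e^{\gamma(1+\gamma)\mu}=O(\mu)\,e^{-\gamma^2\mu}=O(\mu e^{-\sqrt\mu}).$$
Thus $\mathbb P[h(p)\notin L(q)]=O(\mu e^{-\sqrt\mu})$. Take a union bound over the $K$ blocks.

*Part 3.* If $h(p)=i\in L(q)$, then both $w_i(p)$ and $Mw_i(q)$ are at least $i$. So for any $t\in[0,1]$,
$$\mathbb P[h(p)\in L(q)]\le\sum_{i\ge1}\mathbb P[\min(a,b)\ge i]\le\mathbb E\min(a,b)\le\mathbb E\big[a^{1-t}b^t\big].$$
By Proposition 3.1 and (2), the right side is at most
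$$O(\mu)\,M^te^{-t(1-t)(c^2\mu-c^4/2)}=e^{(t-t(1-t)c^2+o(1))\mu}.$$
Choosing $t=\frac{c^2-1}{2c^2}$ gives
$$t-t(1-t)c^2=-\frac{(c^2-1)^2}{4c^2}=1-\frac1\rho.$$
Multiply over the $K$ independent blocks. $\square$

**Runtime:** It is enough to evaluate every weight function directly.

**Lemma 3.4** (Runtime). *One copy is built in time $O(n(K^2Td+K\log n))$. It computes $A(q)$ in time $O(K^2Td+|V(q)|\,K\log n)$.*

*Proof.* A copy has $KT$ weight functions with $K$ cosines each. Drawing all of them, or evaluating all of them at one point, takes time $O(K^2Td)$. Sorting the at most $n$ keys $H(p)$, each of length $K$, yields the nonempty buckets and their sizes in time $O(nK\log n)$. Each noise value is drawn in constant time by inverting its distribution function.

A query computes its $K$ lists and returns $0$ if one of them is empty. Otherwise it runs through their product and looks up each key by binary search, in time $O(K\log n)$ per key. $\square$

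### 3.4 Parameter Settings and Finishing the Proof

*Proof of Theorem 1.1.* Let $\mu=\lceil(\rho\ln n)^{1/5}\rceil$, and let $R$ be the least odd integer with $R\ge25\ln(mn)$. Then
$$\mu^5=(\rho+o(1))\ln n,\qquad K^2T=e^{O((\ln n)^{3/5})}=n^{o(1)},\qquad R\le n^{o(1)}\log m.$$
The three bounds of Lemma 3.3 become $n^{\rho+o(1)}$, $o(1)$ and $n^{\rho-1+o(1)}$, respectively. Privacy is Lemma 3.2. The running times follow from Lemma 3.4, multiplied by $R$.

For accuracy, fix a query $q$ and one copy. Let $F_-$ count the points of $X\cap B_2(q,1)$ with $H(p)\notin V(q)$. Let $F_+$ count the points of $X\setminus B_2(q,c)$ with $H(p)\in V(q)$. Every point lies in exactly one bucket, so Lemma 2.2 gives
$$|X\cap B_2(q,1)|-F_--2\tau|V(q)|\;\le\;A(q)\;\le\;|X\cap B_2(q,c)|+F_+,\tag{3}$$
where
$$\tau=1+\frac R\epsilon\ln\frac R\delta\le n^{o(1)}\cdot\frac{\log m\cdot\log(\log m/\delta)}{\epsilon}.$$
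By Lemma 3.3 and $|X|\le n$,
$$\mathbb E|V(q)|\le n^{\rho+o(1)},\qquad\mathbb EF_-\le o(1)\cdot|X\cap B_2(q,1)|,\qquad\mathbb EF_+\le n^{\rho+o(1)}.$$
By Markov's inequality, with probability at least $0.7$ none of these three variables exceeds ten times its bound. In that case (3) places $A(q)$ in the interval claimed by the theorem.

The median can leave this interval only if at least half of the $R$ copies do. Hoeffding's inequality [Hoe63] says that a sum of $R$ independent indicators exceeds its mean by at least $\lambda R$ with probability at most $e^{-2\lambda^2R}$. With $\lambda=0.2$, the median therefore fails with probability at most $e^{-0.08R}\le(mn)^{-2}$. A union bound over the $m$ queries completes the proof. $\square$

**Remark.** The metric entered only through (1). If the coordinates of $g$ are instead independent Cauchy variables of scale $1/\mu$, as in [RR07], then (1) holds with $\|p-q\|_1$ in place of $\|p-q\|_2^2$. The same proof, with $s=\|p-q\|_1^{1/2}$ and $\sqrt c$ in place of $c$, gives Theorem 1.1 for $\ell_1$ balls with $\rho=4c/(c+1)^2$. In [AIMN23] this extension uses a second embedding.

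## References

[ABS25] Martin Aumüller, Fabrizio Boninsegna, and Francesco Silvestri. Differentially private high-dimensional approximate range counting, revisited. In *FORC*, LIPIcs 329, article 15, 2025. arXiv:2409.07187.

[AI06] Alexandr Andoni and Piotr Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

[AIMN23] Alexandr Andoni, Piotr Indyk, Sepideh Mahabadi, and Shyam Narayanan. Differentially private approximate near neighbor counting in high dimensions. In *NeurIPS*, 2023.

[ALRW17] Alexandr Andoni, Thijs Laarhoven, Ilya Razenshteyn, and Erik Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[BCG+26] Luca Becchetti, Andrea Clementi, Luciano Gualà, Emanuele Natale, Luca Pepè Sciarria, and Alessandro Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323, 2026.

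[BDGL16] Anja Becker, Léo Ducas, Nicolas Gama, and Thijs Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*, 2016.

[BR11] Mark Braverman and Anup Rao. Information equals amortized communication. In *FOCS*, 2011.

[BRS11] Yair Bartal, Ben Recht, and Leonard J. Schulman. Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound. In *SODA*, 2011.

[Che52] Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4), 1952.

[Chr17] Tobias Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *SODA*, 2017.

[DMNS06] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[DR14] Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

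[GDGK20] Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

[Hoe63] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[HY21] Ziyue Huang and Ke Yi. Approximate range counting under differential privacy. In *SoCG*, 2021.

[LA21] Cheuk Ting Li and Venkat Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67(5), 2021.

[LE18] Cheuk Ting Li and Abbas El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[MN12] S. Muthukrishnan and Aleksandar Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[RR07] Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.
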